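# A Short Proof of the Regret Bound for Policies with Implementation Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the oracle inequality of Zhou, Gechter, and Samii (2022) for treatment policies that carry measurement and complexity costs. The loss from selecting a policy class is at most the length of one random interval. At most $t^2$ classes can make this interval cover the point $t$, so a single integral bounds its expected length. The argument yields the finite-sample theorem and extends to polynomial tails and to several measurement plans. A variant recovers the constant of the original proof. We also account for the bias of estimated doubly robust scores, which the original proof omits.

Keywords: *Oracle inequality, Penalized welfare maximization, Policy learning, Model selection*

## 1 Introduction

We study a planner who fits a treatment policy in each of several classes and then uses the same data to choose among them. Richer classes target better, but they overfit more and cost more to run. The main guarantee in Zhou, Gechter, and Samii (2022, henceforth ZGS), their theorem 5.1, says that a penalized choice attains the best balance of these effects up to a remainder of order $n^{-1/2}$. Our purpose is to simplify its proof.

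The simplest earlier proof we know is the one ZGS adapt from Mbakop and Tabord-Meehan (2021), who build on Bartlett, Boucheron, and Lugosi (2002). It begins with the standard comparison between the selected policy and a fixed competitor. It then establishes a Gaussian tail for the largest penalized error, by taking a union bound over all classes at shifted levels, separating a square in the exponent, and summing a geometric series. Finally, it converts this tail into an expectation through problem 12.1 of Devroye, Györfi, and Lugosi (1996). Solving that problem involves passing to a second moment, splitting an integral at a threshold, and optimizing the threshold.

We keep the initial comparison and replace all the later steps by one calculation. Let $T_k$ be $\sqrt n$ times the overfitting in class $k$ that its penalty fails to cover, and let $k^*$ be the selected class. Then

$$
E\big(T_{k^*}-\sqrt{k^*}\big)_+=\int_0^\infty P\big(\sqrt{k^*}\le t<T_{k^*}\big)\,dt\le\int_0^\infty t^2\,\sup_k P(T_k>t)\,dt .
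$$

The union bound at each $t$ is finite, and the tail assumption serves only to make the last integral converge.

The ingredients are classical, and our contribution is their use in this theorem. The display is a rearrangement of the bound of a maximum by a sum of excesses, as in Lai and Robbins (1978), a device also common in adaptive estimation. Its counterpart for a linear charge on $k$ is the second-moment condition in optimal stopping with sampling costs (Chow and Robbins, 1961; see Ferguson and Klass, 2010). Oracle inequalities under moment conditions are known in other settings (Baraud, 2000; Mitchell and van de Geer, 2009). In policy learning, Ai, Fang, and Xie (2024) and Ai, Wu, and Zhang (2026) obtain oracle inequalities for other selection rules using exponential tail bounds.

We also complete one step of the original argument. ZGS take expectations as though estimated welfare were unbiased, which can fail when the propensity score is estimated. The usual double robustness identity (Robins, Rotnitzky, and Zhao, 1994; Chernozhukov et al., 2018) controls the bias under assumption 2 of Athey and Wager (2021), which ZGS maintain. Their appendix paraphrases that assumption in a weaker form. We show that the paraphrase suffices when fitted propensities stay away from zero and one, and that without some such restriction it would make the theorem false.

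Sections 2 and 3 describe the setting and the selection rule, section 4 states the results, and section 5 concludes. The appendix contains the proofs, which invoke no results from the papers above.

## 2 Setting

The data are $n$ independent copies $(X_i,D_i,Y_i)$ of $(X,D,Y)$. Here $X$ is a vector of covariates, $D\in\{0,1\}$ is a treatment, and $Y=Y(D)$ for integrable potential outcomes $Y(0),Y(1)$. We write $P$ and $E$ for probability and expectation, including over the sample, and $x_+=\max(x,0)$.

**Assumption 1** *(Unconfoundedness)* $(Y(1),Y(0))\perp\!\!\!\perp D\mid X$.

A policy $\pi$ maps covariates to $\{0,1\}$ and has welfare $W(\pi)=E[\pi(X)(Y(1)-Y(0))]$. The response surface, propensity score, and inverse-propensity weight are

$$
m(x,d)=E[Y(d)\mid X=x],\qquad e(x)=P(D=1\mid X=x),\qquad w(x,d)=\frac{d-e(x)}{e(x)(1-e(x))}.
$$

The sample is divided into folds. Let $\hat m_i$ and $\hat e_i$ be fitted without the fold containing unit $i$, and let $\hat w_i$ be the weight formed from $\hat e_i$. The doubly robust scores and estimated welfare are

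$$
\hat\Gamma_i=\hat m_i(X_i,1)-\hat m_i(X_i,0)+\hat w_i(X_i,D_i)\big(Y_i-\hat m_i(X_i,D_i)\big),
\qquad
W_n(\pi)=\frac1n\sum_{i=1}^n\pi(X_i)\hat\Gamma_i .
$$

The conditions on first-stage accuracy and overlap appear in the appendix as assumptions 3 and 4. The first involves a sequence $a(n)\to0$, and we put $\bar a=\sup_n a(n)$.

## 3 Selecting a Policy with Implementation Costs

Each policy has a known cost $\kappa(\pi)\ge0$. In ZGS this is $\lambda_2g_2(\pi)+\lambda_3g_3(\pi)$, a weighted sum of measurement and complexity costs. The planner's utility and its estimate are

$$
U(\pi)=W(\pi)-\kappa(\pi),\qquad U_n(\pi)=W_n(\pi)-\kappa(\pi).
$$

Given finitely or countably many classes $\Pi_1,\Pi_2,\ldots\subset\Pi$ and data-dependent penalties $C_n(k)$, the planner computes

$$
\hat\pi_k\in\arg\max_{\pi\in\Pi_k}U_n(\pi),\qquad
k^*\in\arg\max_k\Big\{U_n(\hat\pi_k)-C_n(k)-\sqrt{k/n}\Big\},\qquad
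\hat\pi_n=\hat\pi_{k^*}. \tag{1}
$$

ZGS hold costs fixed within a class, in which case $\hat\pi_k$ also maximizes $W_n$. An assignment rule that is charged differently in two classes counts as two policies.

Let $\pi^*$ and $\pi_k^*$ be the population-optimal policies in $\Pi$ and $\Pi_k$. As in ZGS, we take the maximizers to exist and be measurable, and $E[C_n(k)]$ to be defined.

## 4 Theory

The penalty should cover the overfitting of $\hat\pi_k$. Its scaled shortfall is

$$
T_k=\sqrt n\,\big(W_n(\hat\pi_k)-W(\hat\pi_k)-C_n(k)\big).
$$

**Assumption 2** *(Assumption 2 in ZGS, with $t=\sqrt n\,\epsilon$) For some $c_0,c_1>0$ and all $n$, $k$, and $t>0$,*

$$
P(T_k>t)\le c_1\exp(-2c_0t^2).
$$

The benchmark for regret is the best trade-off among the penalty, the approximation error, and the implementation cost:

$$
R_n=\inf_k\Big\{E[C_n(k)]+\big(W(\pi^*)-W(\pi_k^*)\big)+\big(\kappa(\pi_k^*)-\kappa(\pi^*)\big)+\sqrt{k/n}\Big\}.
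$$

**Theorem 4.1** *(Theorem 5.1 in ZGS) Under assumptions 1–4, there is a constant $\Delta$, depending only on $c_0$, $c_1$, and $\bar a$, such that for every $n$*

$$
E\big[U(\pi^*)-U(\hat\pi_n)\big]\le R_n+\sqrt{\frac{\log(\Delta \mathrm e)}{2c_0n}}. \tag{2}
$$

The proof is in appendix A.1.

The bound is uniform over distributions that share these three constants. The classes need not be nested or have finite VC dimension.

The statement in ZGS leaves $\Delta$ unspecified, but their proof, which covers unbiased scores, produces a particular value. With the floor of one that its integration step requires, that value is

$$
\Delta_0=\max\Big\{1,\ c_1\sum_k\exp(-2c_0k)\Big\}.
$$

Measuring our interval on a squared scale recovers it.

**Corollary 1** *Under assumptions 1–4,*

$$
E\big[U(\pi^*)-U(\hat\pi_n)\big]\le R_n+\sqrt{\frac{\log(\Delta_0\mathrm e)}{2c_0n}}+\frac{a(n)}{\sqrt n}.
$$

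*The last term can be dropped if $W_n(\pi)$ is unbiased for each fixed $\pi$, as when the true propensity score is used.*

The proof is in appendix A.2. It borrows the second moment and the threshold from the earlier argument. Theorem 4.1 needs neither.

Because our proof of theorem 4.1 only counts classes, it also covers heavier tails and a choice among measurement plans. Suppose there are classes $\Pi_{k,j}$ for plans $j=1,\dots,M$. Let the selection in (1) and the infimum in $R_n$ run over pairs $(k,j)$, retaining the term $\sqrt{k/n}$.

**Corollary 2** *Suppose assumptions 1, 3, and 4 hold, and $P(T_{k,j}>t)\le G(t)$ for all $k$, $j$, and $t>0$. Then*

$$
E\big[U(\pi^*)-U(\hat\pi_n)\big]\le R_n+\frac{1}{\sqrt n}\Big(M\int_0^\infty t^2G(t)\,dt+a(n)\Big).
$$

The proof is in appendix A.2. In particular, tails of order $t^{-q}$ with $q>3$, uniformly in $n$, already give a remainder of order $n^{-1/2}$.

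We close with the first-stage condition. Athey and Wager (2021) impose a mean-square rate on the weights $\hat w_i$, and so does assumption 3. When ZGS restate this condition as their assumption 5, they put the rate on $\hat e_i$. If $\hat e_i$ takes values in $[\eta',1-\eta']$ for a fixed $\eta'>0$, then overlap gives $|\hat w_i-w|\le|\hat e_i-e|/(\eta\eta')$. The restatement then implies assumption 3, and all the results above apply. The restatement alone is not enough.

**Proposition 4.2** *If assumption 3 is imposed on $\hat e_i-e$ in place of $\hat w_i-w$, then (2) can fail for every choice of constants independent of $n$. This happens even with bounded outcomes, uniformly consistent first-stage estimators, and nonnegative penalties.*

The proof is in appendix A.3.

## 5 Conclusion

Implementation costs are known, so they cancel from the estimation error. The term $\sqrt{k/n}$ leaves at most $t^2$ classes able to mislead the planner at level $t/\sqrt n$, and integrating over $t$ bounds the price of selection. Given the tail assumption, first-stage estimation matters only through the bias at one fixed policy.

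## A Appendix

### Technical Assumptions

Of the conditions that ZGS adopt from Athey and Wager (2021), we use only the following.

**Assumption 3** *(Part of assumption 2 in Athey and Wager, 2021) There are $\zeta_m,\zeta_g\in(0,1)$ with $\zeta_m+\zeta_g\ge1$ and a sequence $a(n)\to0$ such that, for each $i$,*

$$
E\big[(\hat m_i-m)^2(X_i,D_i)\big]\le\frac{a(n)}{n^{\zeta_m}},\qquad
E\big[(\hat w_i-w)^2(X_i,D_i)\big]\le\frac{a(n)}{n^{\zeta_g}}.
$$

Indexing the rates by the size of the training folds would change only the sequence $a(n)$.

**Assumption 4** *(Overlap; assumption 6 in ZGS) The propensity score takes values in $[\eta,1-\eta]$ for some $\eta>0$.*

### A.1 Proof for theorem 4.1

Fix $k$. By the two maximizations in (1), and because $U_n-U=W_n-W$,

$$
U_n(\pi_k^*)-C_n(k)-\sqrt{\frac kn}\ \le\ U_n(\hat\pi_n)-C_n(k^*)-\sqrt{\frac{k^*}n}\ =\ U(\hat\pi_n)+\frac{T_{k^*}-\sqrt{k^*}}{\sqrt n}. \tag{3}
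$$

The last numerator is at most the length $V$ of the possibly empty interval $[\sqrt{k^*},T_{k^*})$. This interval contains $t$ only if $T_\ell>t$ for some $\ell\le t^2$. By Tonelli's theorem and assumption 2,

$$
E[V]\le\int_0^\infty\sum_{\ell\le t^2}P(T_\ell>t)\,dt\le\int_0^\infty c_1t^2\exp(-2c_0t^2)\,dt=:B<\infty. \tag{4}
$$

We check below that

$$
E[W_n(\pi_k^*)]\ge W(\pi_k^*)-a(n)/\sqrt n, \tag{5}
$$

which is immediate for unbiased scores. Take expectations in (3), subtract both sides from $U(\pi^*)$, and take the infimum over $k$:

$$
E\big[U(\pi^*)-U(\hat\pi_n)\big]\le R_n+\frac{E[V]+a(n)}{\sqrt n}. \tag{6}
$$

By (4), this gives (2) with $\Delta=\exp\{2c_0(B+\bar a)^2\}$.

*Estimated scores.* To verify (5), fix a unit and drop its index. Put $h=\hat m-m$ and $\varepsilon=Y-m(X,D)$. With omitted arguments equal to $(X,D)$,

$$
\hat\Gamma=\big[m(X,1)-m(X,0)\big]+\big[h(X,1)-h(X,0)-wh\big]+\hat w\varepsilon-(\hat w-w)h .
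$$

Given $X$ and the training folds, the second term has mean zero by the definition of $w$, and the third has mean zero by assumption 1. Multiplying by $\pi_k^*(X)$ and applying Cauchy–Schwarz with assumption 3 gives

$$
\big|E[\pi_k^*(X)\hat\Gamma]-W(\pi_k^*)\big|\le E\big|(\hat w-w)h\big|\le a(n)\,n^{-(\zeta_m+\zeta_g)/2}\le a(n)/\sqrt n .
$$

Averaging over units proves (5). ∎

*Remark on integrability.* The assumptions make every term of $\hat\Gamma$ integrable except possibly $\hat w\varepsilon$. That term is integrable if $Y$ has finite variance or the fitted weights are bounded, but neither condition is needed. Let $S$ be the sample average of $\pi_k^*(X_i)\hat w_i\varepsilon_i$. Given all covariates and treatments, $\hat w_i(X_i,D_i)$ and $\varepsilon_i$ are independent and integrable. Hence $S$ has conditional mean zero, and $E[S_+]=E[(-S)_+]$. We need only consider $k$ with $E[C_n(k)]<\infty$. Since $U\le E|Y(1)-Y(0)|$, (3) and (4) then bound $W_n(\pi_k^*)$, and so $S$, above by an integrable variable. Thus $S$ is integrable with mean zero, which is all that (5) requires of this term.

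### A.2 Proofs for corollaries 1 and 2

For corollary 1, put $b=\log\Delta_0/(2c_0)\ge0$. When $V>0$ we have $T_{k^*}>0$ and $V^2\le T_{k^*}^2-k^*$. In all cases, therefore, $V^2-b$ is at most the length of the interval $\{t\ge k^*:T_{k^*}>\sqrt{b+t}\}$. As in (4),

$$
E[V^2]\le b+\int_0^\infty\sum_{\ell\le t}c_1\exp\{-2c_0(b+t)\}\,dt
=b+\frac{c_1\sum_\ell\exp(-2c_0\ell)}{2c_0\Delta_0}\le\frac{\log(\Delta_0\mathrm e)}{2c_0}.
$$

Substitute $E[V]\le\sqrt{E[V^2]}$ into (6). For unbiased scores, (5) and hence (6) hold with zero in place of $a(n)$.

For corollary 2, at most $Mt^2$ pairs $(k,j)$ have $\sqrt k\le t$. Thus (4) becomes $E[V]\le M\int_0^\infty t^2G(t)\,dt$. If this is infinite there is nothing to prove. Otherwise (6) follows as before. ∎

### A.3 Proof for proposition 4.2

Let $X$ be uniform on $[0,1]$, let $D$ be an independent fair coin, and let $Y(d)=d$. Each class consists of the policies that treat everyone and no one, at equal cost. Their welfares are $1$ and $0$.

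For $n\ge2$, use two folds and set $\hat m_i(x,d)=(1+1/n)d$. Set $\hat e_i\equiv n^{-3}$ if the first covariate in the training fold is at most $n^{-1/3}$, and $\hat e_i\equiv1/2$ otherwise. Both estimators are uniformly consistent. The mean-square errors are at most $n^{-2}$ for the response surface and the conditional treatment effect, and at most $n^{-1/3}$ for the propensity score. The modified assumption 3, and indeed all of assumption 5 in ZGS, therefore holds with $\zeta_m=3/4$, $\zeta_g=1/4$, and $a(n)=n^{-1/12}$.

The scores are

$$
\hat\Gamma_i=1+\frac1n-\frac{D_i}{n\hat e_i}.
$$

Let $\bar\Gamma$ be their average and take $C_n(k)=(\bar\Gamma-1)_+$, which lies in $[0,1/n]$. Then $T_k\le0$, so assumption 2 holds. It even holds uniformly over all fixed distributions for which $\hat m_i$ is uniformly consistent, since each has average treatment effect one. Taking $k=1$ gives $R_n\le n^{-1}+n^{-1/2}$.

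With probability $n^{-1/3}/2$, we have both $D_1=1$ and $\hat e_1=n^{-3}$. On that event $\bar\Gamma\le1+1/n-n<0$, so the planner treats no one and incurs regret $1$. Regret is never negative here, so its expectation is at least $n^{-1/3}/2$. For any fixed constants the right side of (2) is $O(n^{-1/2})$, and so (2) fails for all large $n$. ∎
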